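# A Short Regret Proof for Projection-Free Adaptive Momentum Optimization

Claude

*Autonomous unpublished manuscript*

FWAdaBound, due to Wang et al., combines online Frank-Wolfe steps with momentum and coordinate-wise step sizes. Existing analyses of online Frank-Wolfe track the exact minimizers of a sequence of regularized problems. We prove the $O(T^{3/4})$ regret bound without these minimizers, by moving the comparator toward the answer of the linear oracle and applying a weighted parallelogram law. The argument gives a bound for all positive step sizes, and it gives the inequality of Wang et al., with their constants, under one explicit parameter condition. A counterexample shows that their theorem is false without a further condition of this kind.

## 1. Introduction

Training methods for small devices need cheap iterations. Adaptive methods such as AMSGrad [1] and AdaBound [2] project onto the feasible set in every round, which can dominate their cost. Wang et al. [3] therefore introduced FWAdaBound, which uses one linear minimization instead. Their main result [3, Theorem 11] is the regret bound

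$$R(T)\le \frac{8LB}{3}T^{3/4}+\frac{B^2}{\eta(1-\beta_1)\beta_{1T}}.\tag{1}$$

Here $L$ is a Lipschitz constant, $B$ bounds the diameter, and $\eta,\beta_1,\beta_{1T}$ are parameters of the algorithm.

The statement of that theorem restricts neither the step sizes nor the size of $\eta\in(0,1]$, although its proof imposes a condition on $\eta$ and replaces the step by the scalar $B/\sqrt t$. The unrestricted statement is false, so we prove (1) under a corrected hypothesis. Our contributions are the following:

(i) We give a self-contained proof of (1) whose main step is one quadratic identity. It uses no regularized minimizers, no recursion for an optimality gap, and no follow-the-leader lemma.

(ii) We cover the scalar steps and the tuning of $\eta$ used in the proof in [3], as well as coordinate-wise steps. For plain online Frank-Wolfe, the same argument lowers the regret constant of [4] from $1.76$ to $1.52$.

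(iii) We construct an instance on which FWAdaBound has linear regret. It violates (1) even when all the hypotheses of the lemmas in [3] are imposed.

Section 2 discusses earlier proofs, and Sections 3 and 4 fix the setting. Section 5 contains the proof. Section 6 gives the counterexample, which the proof does not use, and Section 7 concludes.

## 2. Related Work

Hazan and Kale [5] introduced online Frank-Wolfe and proved an $O(T^{3/4})$ regret bound. Their proof, its textbook version [6, Chapter 7], and the argument in [3] have three stages. An induction bounds the optimality gap of the iterate for a regularized cumulative loss. Strong convexity turns this gap into a distance from the exact minimizer. A follow-the-leader argument then bounds the regret of the minimizers.

The closest work, and the most streamlined analysis of this method that we know, is by Weibel, Gaillard, Koolen, and Taylor [4], extended in [7]. They merge the three stages into one potential, evaluated at the exact minimizer. Its one-step inequality involves two consecutive minimizers and is verified by a sum-of-squares certificate found through semidefinite programming.

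Our potential is adapted from theirs. We leave its argument free, and we compare its value at any point with the previous potential at an explicitly shifted point. This removes both the minimizers and the certificate. Up to an additive term, the maximum of our potential is a regularized gap function in the sense of Fukushima [8].

Blocked methods with approximate projections [9, 10] can be analyzed like gradient descent, but they are different algorithms with inner loops. The exponent $3/4$ is optimal for dimension-free bounds with one linear minimization per round [7, 10, 11].

For the momentum, we use the summation by parts of Alacaoglu et al. [12]. The role of increments of the inverse step size was emphasized in [1]. Savarese [13] refuted the original regret theorem for AdaBound and repaired it by controlling the gap between the clipping bounds. Our condition on the steps is in the same spirit.

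## 3. Preliminaries

Vectors lie in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. The product $\odot$, quotients, squares, roots, maxima, positive parts $(\cdot)_+$, and inequalities act coordinate-wise. For a weight vector $k$ of any sign, we write $\|x\|_k^2=\sum_i k_ix_i^2$.

In round $t$, the learner plays $x_t$ and then observes a loss $f_t$. If $x^*$ minimizes $\sum_{t=1}^T f_t$ over the feasible set $\mathcal F$, the regret is

$$R(T)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^*)\bigr).$$

## 4. Algorithm and Assumptions

*4.1. Algorithm.* Fix $x_1\in\mathcal F$, $\eta>0$, $\beta_2\in[0,1)$, and $1>\beta_1=\beta_{11}\ge\beta_{12}\ge\dots\ge0$. This includes the schedules $\beta_{1t}=\beta_1\lambda^{t-1}$, $\lambda\in(0,1]$, of [3]. With $u_0=d_0=0$ and $g_t=\nabla f_t(x_t)$, FWAdaBound computes

$$
\begin{aligned}
u_t&=\beta_{1t}u_{t-1}+(1-\beta_{1t})g_t,\\
S_t(x)&=\eta\sum_{\tau=1}^t\langle u_\tau,x\rangle+\|x-x_1\|^2,\\
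w_t&\in\arg\min_{x\in\mathcal F}\langle\nabla S_t(x_t),x\rangle,\\
x_{t+1}&=x_t+\varpi_t\odot(w_t-x_t).
\end{aligned}\tag{2}
$$

The step vector is given by

$$d_t=\beta_2d_{t-1}+(1-\beta_2)g_t^2,\qquad \varpi_t=\operatorname{Clip}\left\{\frac{\alpha_t}{\sqrt{\max\{d_t,d_{t-1}\}}},\frac{\varpi_{\rm low}(t)}{\sqrt t},\frac{\varpi_{\rm upp}(t)}{\sqrt t}\right\}.\tag{3}$$

Our proof applies to (2) with any step vectors $\varpi_t>0$.

*4.2. Assumptions.*

**Assumption 1.** The set $\mathcal F$ is convex and compact. It lies, together with $x_1,\dots,x_T$, in a convex set $\mathcal K$ of Euclidean diameter at most $B$.

**Assumption 2.** Each $f_t$ is convex, differentiable, and $L$-Lipschitz on $\mathcal K$.

**Assumption 3.** The gradients satisfy $\|g_t\|\le G_\infty$.

The setting of [3] is $\mathcal K=\mathcal F$. We allow a larger set because coordinate-wise steps can leave $\mathcal F$. When $\varpi_t\le1$, the iterates stay in the bounding box of $\mathcal F$, and they stay in $\mathcal F$ if the steps are scalar.

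The diameter bound is stated in the maximum norm in [3], but it is used in the Euclidean norm in their Equation (39). The Euclidean reading is necessary: on $[0,1]^n$, with $x_1=(1,\dots,1)$ and $f_1(x)=n^{-1/2}\sum_i x_i$, one has $R(1)=\sqrt n$.

Put $G=\min\{L,G_\infty\}$. For $y,z\in\mathcal K$,

$$|\langle g_t,y-z\rangle|\le G\|y-z\|,\qquad |\langle u_t,y-z\rangle|\le G\|y-z\|.\tag{4}$$

Indeed, $\langle g_t,y-z\rangle$ is the limit of $[f_t(x_t+s(y-x_t))-f_t(x_t+s(z-x_t))]/s$ as $s\downarrow0$, and $u_t$ is a convex combination of $0,g_1,\dots,g_t$.

## 5. Convergence Analysis

Assumptions 1–3 hold throughout this section. The step sizes enter the bound through a single number.

**Definition 4.** A *step budget* is any number $M\ge\sum_{t=1}^T m_t$, where $1/\varpi_0:=0$ and

$$m_t=\|\varpi_t\|_\infty+\bigl\|(1/\varpi_t-1/\varpi_{t-1})_+\bigr\|_\infty .$$

For example, the scalar steps $c/\sqrt t$ have the budget $(2c+1/c)\sqrt T$. By telescoping, and because $\varpi_{T,1}+1/\varpi_{T,1}\ge1$, every budget satisfies

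$$1/\varpi_t\le M\quad(t\le T),\qquad 1+\sum_{t<T}\|\varpi_t\|_\infty\le M.\tag{5}$$

The first lemma contains the entire Frank-Wolfe argument.

**Lemma 5.** *For every $x\in\mathcal F$,*

$$\sum_{t=1}^T\langle u_t,x_t-x\rangle\le\frac{2B^2}{\eta}+\frac{\eta G^2MT}{4}.$$

*Proof.* Let $a=1/M$ and $k_t=1/(1+a/\varpi_t)$. Then $k_0=1$, and $1/2\le k_t\le1$ by (5). Define

$$P_t(x)=\eta\sum_{\tau=1}^t\langle u_\tau,x_\tau-x\rangle-\|x-x_1\|^2,\qquad Q_t(x)=P_t(x)+\|x-x_{t+1}\|^2_{1-k_t}.$$

Given $t\ge1$ and $x\in\mathcal F$, shift $x$ toward $w_t$:

$$y=\frac{x+aw_t}{1+a}\in\mathcal F,\qquad p=y-x_t.$$

The function $P_t+\|\cdot-x_t\|^2$ is affine with gradient $-\nabla S_t(x_t)$, so $w_t$ maximizes it over $\mathcal F$. The shift therefore cannot decrease it:

$$P_t(x)+\|x-x_t\|^2\le P_t(y)+\|p\|^2=Q_{t-1}(y)-\eta\langle u_t,p\rangle+\|p\|^2_{k_{t-1}}.\tag{6}$$

For scalars with $k=\gamma/(a+\gamma)$, the cross terms cancel in

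$$k(e+as)^2+(1-k)(e-\gamma s)^2=e^2+a\gamma s^2.$$

Applying this in each coordinate with $e=x-x_t$, $s=w_t-x_t$, and $\gamma=\varpi_t$ gives

$$(1+a)^2\|p\|^2_{k_t}+\|x-x_{t+1}\|^2_{1-k_t}=\|x-x_t\|^2+a\|w_t-x_t\|^2_{\varpi_t}.\tag{7}$$

Add (6) and (7), and use (4) and $(1+a)^2\ge1+2a$:

$$Q_t(x)-Q_{t-1}(y)\le\Bigl[\eta G\|p\|-2a\|p\|^2_{k_t}\Bigr]+\Bigl[\|p\|^2_{k_{t-1}-k_t}+a\|w_t-x_t\|^2_{\varpi_t}\Bigr].\tag{8}$$

The first bracket is at most $\eta G\|p\|-a\|p\|^2\le\eta^2G^2/(4a)$. The second is at most $aB^2m_t$, because $k_{t-1}-k_t=a\,k_{t-1}\odot k_t\odot(1/\varpi_t-1/\varpi_{t-1})$. Hence

$$\max_{\mathcal F}Q_t\le\max_{\mathcal F}Q_{t-1}+\frac{\eta^2G^2M}{4}+\frac{B^2m_t}{M}.$$

Since $Q_0\le0$, summing gives $Q_T(x)\le\eta^2G^2MT/4+B^2$. The claim follows from $Q_T(x)\ge\eta\sum_t\langle u_t,x_t-x\rangle-B^2$. □

The second lemma passes from momenta to gradients, following [12].

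**Lemma 6.** *For every $x\in\mathcal F$,*

$$\sum_{t=1}^T\langle g_t-u_t,x_t-x\rangle\le\frac{\beta_1}{1-\beta_1}GBM.$$

*Proof.* Let $b_t=\beta_{1t}/(1-\beta_{1t})$ for $t\le T$, and let $b_{T+1}=0$. This sequence is nonincreasing, and $g_t-u_t=b_t(u_t-u_{t-1})$. By summation by parts, the left side equals

$$\sum_{t\le T}(b_t-b_{t+1})\langle u_t,x_t-x\rangle+\sum_{t<T}b_{t+1}\langle u_t,x_t-x_{t+1}\rangle.$$

By (4) and (5), this is at most $b_1GB\bigl(1+\sum_{t<T}\|\varpi_t\|_\infty\bigr)\le b_1GBM$. □

**Theorem 7.** *Under Assumptions 1–3, for every $\eta>0$ and every step budget $M$,*

$$R(T)\le\frac{2B^2}{\eta}+\frac{\eta G^2MT}{4}+\frac{\beta_1}{1-\beta_1}GBM.\tag{9}$$

*If, moreover,*

$$\eta GMT^{1/4}\le 8B/3,\tag{10}$$

*then*

$$R(T)\le\frac{8LB}{3}T^{3/4}+\frac{(2-\beta_1)B^2}{\eta(1-\beta_1)},\tag{11}$$

*and in particular (1) holds.*

*Proof.* Convexity gives $R(T)\le\sum_t\langle g_t,x_t-x^*\rangle$, so (9) is the sum of the two lemmas.

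If $T^{1/4}\le8/3$, then (11) follows from $R(T)\le LBT$. Otherwise (10) gives $\eta GM\le B$, so the last term of (9) is at most $\beta_1B^2/(\eta(1-\beta_1))$. Also by (10), the middle term is at most $\frac23LBT^{3/4}$. This proves (11).

Finally, (11) implies (1) because $(2-\beta_1)\beta_{1T}\le(2-\beta_1)\beta_1\le1$. □

The proof of the main bound is complete. We next show how to meet (10) before the algorithm is run.

**Corollary 8.** *Suppose that the steps are given by (3) with $0<C\le\varpi_{\rm low}(t)\le\varpi_{\rm upp}(t)\le U$. Then $M=\kappa\sqrt T$ is a step budget in each of the following cases:*

*(i) $\varpi_{\rm upp}$ is nonincreasing and $\varpi_{\rm upp}(t)-\varpi_{\rm low}(t)\le H/t$, as for the clipping functions used in [2]. Here $\kappa=2U+1/C+2H/C^2$.*

*(ii) Every coordinate of $\varpi_t$ is nonincreasing in $t$. Here $\kappa=2U+n/C$.*

*In both cases, (1) and (11) hold for all $\eta\le8B/(3\kappa GT^{3/4})$, and the largest such $\eta$ gives $R(T)=O(T^{3/4})$.*

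*Proof.* We have $\sum_t\|\varpi_t\|_\infty\le2U\sqrt T$. In case (i), put $q_t=\sqrt t/\varpi_{\rm upp}(t)$ and $q_0=0$. This sequence increases, and $q_t\le1/\varpi_t\le q_t+H/(C^2\sqrt t)$. The second term of $m_t$ is thus at most $q_t-q_{t-1}+H/(C^2\sqrt t)$, which sums to at most $(1/C+2H/C^2)\sqrt T$. In case (ii), the increments of $1/\varpi_t$ sum to at most $\sqrt T/C$ in each coordinate. Now apply Theorem 7. □

**Remark 9.** The proof in [3] replaces the step by $B/\sqrt t$ in its Equation (19). Through its Lemma 10, it also assumes

$$\frac{n\eta G_\infty}{1-\beta_1}\sqrt{z_{t+1}}\le\frac{3B^4-2B^2}{t}\quad(t\le T),\qquad z_t=S_t(x_t)-\min_{\mathcal F}S_t.\tag{12}$$

The gap $z_{t+1}$ is the unknown that this lemma estimates. We therefore read (12) as a rule for choosing $\eta$, with $z_{t+1}$ replaced by its asserted bound $4B^2/\sqrt{t+1}$. We claim no upper bound from (12) as a condition on the realized gaps.

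The steps $B/\sqrt t$ are convex combinations when $B\le1$, and then $M=3\sqrt T/B$ is a budget. Since $3B^4-2B^2\le B^4$, the rule at $t=T$ gives

$$\eta GMT^{1/4}\le\tfrac32B^2(1+1/T)^{1/4}<8B/3 .$$

Thus Theorem 7 contains this case. The bound (11) also removes the factor $1/\beta_{1T}$, which grows exponentially when $\lambda<1$.

**Remark 10.** For a direct comparison with [4], take no momentum and a constant scalar step $\gamma\le1$. In the proof of Lemma 5, choose instead $a=\gamma$ and $k_t=1/2$ for all $t\ge0$. Then $Q_0\le0$ still holds, (7) is the ordinary parallelogram law, and the right side of (8) is at most $\eta^2G^2/(4\gamma)+\gamma^2B^2$. Therefore

$$R(T)\le\frac{(1+\gamma^2T)B^2}{\eta}+\frac{\eta G^2T}{4\gamma}.$$

For $T\ge3$, the choices $\gamma=\sqrt{3/T}$ and $\eta=4\cdot3^{1/4}B/(GT^{3/4})$ give

$$R(T)\le2\cdot3^{-1/4}GBT^{3/4}<1.52\,GBT^{3/4}.$$

The constant in [4, Theorem 3.1] is $4\cdot3^{-3/4}\approx1.755$.

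## 6. A Counterexample

We now show that clipping each step to a fixed multiple of $1/\sqrt t$ from above and below does not ensure sublinear regret.

**Proposition 11.** *Let $B\ge1$, $\beta_{1t}=1/2$, $\beta_2=0$, $\alpha_t=1/(2\sqrt t)$, $\varpi_{\rm low}\equiv1/4$, and $\varpi_{\rm upp}\equiv B$. There is an instance in $\mathbb R^2$ satisfying Assumptions 1–3 with $\mathcal K=\mathcal F$ and $L=G_\infty=2\sqrt5$ such that*

$$R(T)\ge BT/16$$

*for every $\eta>0$ and every $T$ above an absolute constant.*

*Proof.* Put $\rho=B/\sqrt5$, $v=\rho(1,2)$, $\nu=(-2,1)$, and $\gamma_t=1/(4\sqrt t)$. Take

$$\mathcal F=\{\rho(\xi,2\zeta):0\le\xi\le\zeta\le1\},\qquad x_1=v/5,\qquad f_t(x)=r_t\langle\nu,x\rangle,$$

where $r_t\in\{1,2\}$. We first define a trajectory $x_t=\rho(\xi_t,2\zeta_t)$ and then choose $r_t$ so that the algorithm follows it.

Let $h_t=\xi_t+4\zeta_t$. Call round $t$ *up* if $h_t\le1$, and in that case set

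$$\xi_{t+1}=\xi_t+\gamma_t(1-\xi_t),\qquad \zeta_{t+1}=\zeta_t+2\gamma_t(1-\zeta_t).$$

Otherwise call it *down*, and set $x_{t+1}=(1-\gamma_t)x_t$. Both moves preserve $\mathcal F$.

We have $h_1=1$, and by induction $h_t\ge1-2\gamma_t$. Indeed, a down round gives $h_{t+1}>1-\gamma_t\ge1-2\gamma_{t+1}$, and an up round gives $h_{t+1}\ge h_t+\gamma_t(5-h_t)\ge1+2\gamma_t$. In the latter case also $h_{t+2}\ge(1-\gamma_t)(1+2\gamma_t)>1$. So each up round is followed by at least two down rounds.

Set $r_t=1$ if round $t$ or round $t+1$ is up, and $r_t=2$ otherwise. Put $r_0=0$. Then $\max\{r_t,r_{t-1}\}$ equals $1$ in up rounds and $2$ in down rounds. Formula (3) gives the steps $(\gamma_t,2\gamma_t)$ and $(\gamma_t,\gamma_t)$, respectively.

Every point of $\mathcal F$ is a point of the edge $[0,v]$ plus a nonnegative multiple of $\nu$. Since $\nu\perp v$ and every $u_\tau$ is a positive multiple of $\nu$,

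$$\langle\nabla S_t(x_t),\nu\rangle>0,\qquad \langle\nabla S_t(x_t),v\rangle=2\rho^2(h_t-1).$$

With ties resolved in favor of $v$, the oracle returns $v$ in up rounds and $0$ in down rounds. The algorithm therefore follows the trajectory for every $\eta$.

Finally, let $E_t=2\zeta_t-3\xi_t$. The difference $E_{t+1}-(1-\gamma_t)E_t$ is $0$ in down rounds and $\gamma_t(1-2\zeta_t)\ge0$ in up rounds. As $\sum_t\gamma_t=\infty$, we get $\liminf E_t\ge0$. The identity $14(\zeta_t-\xi_t)=5E_t+h_t$ then gives

$$\liminf_t f_t(x_t)\ge 2\rho\liminf_t(\zeta_t-\xi_t)\ge\frac{B}{7\sqrt5}>\frac B{16}.$$

Since $f_t(0)=0$, and $(\xi_t,\zeta_t)$ depends on neither $B$ nor $\eta$, the claim follows. □

Now take $B=200$ and $\eta=128B/T$. The right side of (1) is $BT/32+O(T^{3/4})$, so (1) fails for large $T$.

Nevertheless, (12) holds under both readings in Remark 9. For $t\le T$ we have $z_{t+1}\le\eta(t+1)G_\infty B+B^2<(34B)^2$. Hence the left side of (12) is below $8\cdot10^4B^2/T$, while the right side exceeds $10^5B^2/T$. The remaining hypotheses of [3, Lemmas 8 and 10] also hold: $\lambda=1$, the clipping functions are monotone, and $\varpi_{\rm upp}(1)=B$.

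## 7. Conclusion

Shifting the comparator toward the oracle's answer reduces the analysis of online Frank-Wolfe to a parallelogram law. Its weighted form handles coordinate-wise steps, and one summation by parts handles momentum. Together they prove the FWAdaBound inequality with its original constants under condition (10), which cannot simply be omitted.
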